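# Tight Approximability of the Number of Grasps in Tabletop Rearrangement with Objects of Bounded Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot must move $n$ labeled objects on a table to their goal poses by overhand pick-and-place actions, and it may park objects in external buffers. Han, Stiffler, Krontiris, Bekris and Yu showed that minimizing the number of actions is NP-hard. This paper determines how well the minimum can be approximated when the objects have bounded aspect ratio. For every $\varepsilon>0$, approximation within $3/2-\varepsilon$ is NP-hard, even for congruent copies of one rectangle that depends only on $\varepsilon$. Conversely, for every fixed $\alpha$, a deterministic polynomial-time algorithm achieves ratio $3/2-\Omega(1/\alpha)$ for objects of aspect ratio at most $\alpha$ that are all convex or all congruent. The second-order term is also tight. Unless NP = RP, ratio $3/2-C/\alpha$ cannot be achieved in polynomial time for $1\times\alpha$ rectangles, where $C$ is an absolute constant. Both lower bounds use the recent proof of the Unique Games Conjecture.

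## I. Introduction

A robot that packs or sorts items on a table often spends most of its time grasping and releasing them. Every misplaced object needs one pick-and-place action. When objects block each other's goals, some must first be set aside, and these need two. The planner's main task is to keep the second kind rare.

Han et al. [1] formalized this task as *Tabletop Object Rearrangement with Overhand grasps* (TORO). They related the extra actions to a feedback vertex set (FVS) of a dependency graph, and proved that cost-optimal TORO is NP-hard [1, Theorem V.1]. That theorem leaves open how close to optimal an efficient planner can come. Setting every object aside gives ratio 2.

This paper answers the question for objects of bounded aspect ratio. Let OPT be the minimum number of actions for $n$ labeled objects, with external buffers available.

1. **Hardness.** For every $\varepsilon>0$ there is an $\alpha$ such that it is NP-hard to distinguish $\mathrm{OPT}\le(1+\varepsilon)n$ from $\mathrm{OPT}\ge(3/2-\varepsilon)n$ for congruent $1\times\alpha$ rectangles (Theorem IV.1).
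2. **Rate.** Under randomized reductions, this holds with $\varepsilon=O(1/\alpha)$ (Theorem IV.2).
3. **Algorithm.** Suppose the objects have aspect ratio at most $\alpha$ and are all convex or all congruent. Then a plan with at most $\mathrm{OPT}+\big(\frac12-\frac1{1300\alpha}\big)n$ actions can be found in time $2^{\mathrm{poly}(\alpha)}n^{O(1)}$ (Theorem V.1 and Lemma III.1).

Thus, unless NP = RP, the best polynomial-time ratio for convex objects of aspect ratio at most $\alpha$ is
$$\frac32-\Theta\Big(\frac1\alpha\Big).$$
The lower bounds rely on the 2026 preprint [7], which proves the Unique Games Conjecture. Without that preprint they hold conditionally on the conjecture. The algorithm needs no complexity assumption.

Section II reviews earlier work and Section III defines the problem. Section IV gives the reductions, Section V the algorithm, and Section VI the open questions. Two technical lemmas are proved in the appendices.

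## II. Contribution Relative to Prior Work

*Rearrangement.* Bereg and Dumitrescu [2] showed that $9n/5$ moves suffice for labeled discs in the lifting model, and that $\lfloor 5n/3\rfloor$ may be needed. This gives ratio $9/5$ for discs. To the author's knowledge, no better ratio was known for discs, and no explicit inapproximability factor had been stated for the number of actions. Gao et al. [3] studied the number of buffers in simultaneous use. They observed that crossing thin cuboids create complete dependencies, a configuration that is reused here. Geft [4] reduced feedback arc set to the related problem of stack rearrangement.

*Feedback sets.* Han et al. [1] noted that FVS is APX-hard, and directed FVS is now known to have no constant-factor approximation unless P = NP [5]. These results concern the extra actions in an abstract digraph. They do not determine the ratio for the total number of actions, because that total includes $n$ unavoidable actions and the digraph must be realized in the plane.

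*Ordering problems.* The reductions below start from the hardness of Maximum Acyclic Subgraph, due to Guruswami, Håstad, Manokaran, Raghavendra and Charikar [6]. Berger and Shor [8] beat a random ordering by $\Omega(1/\sqrt\Delta)$ in digraphs of degree $\Delta$ without 2-cycles. A direct encoding of that problem therefore cannot give the rate $1/\alpha$.

*Techniques.* The deterministic degree reduction adapts the zig-zag product [10]. The randomized reduction combines sparsification by sampling, as used by Trevisan [9], with a chaining argument [12]. Its comparison of boundary cost with random gain resembles the argument of Imry and Ma [11]. The algorithm begins with a separator decomposition in the style of Lipton and Tarjan [13]. The additional difficulty is that an object's start and goal may lie in different pieces.

## III. Problem Statement

### A. Tabletop Object Rearrangement with Overhand Grasps

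The objects $o_1,\dots,o_n$ are rigid upright cylinders. The footprint of each is a compact planar set that is the closure of its connected interior. Object $o_i$ has a start pose $s_i$ and a goal pose $g_i$. Two poses *overlap* if the interiors of their footprints meet. No two start poses overlap, and no two goal poses overlap. Objects already at their goals obstruct nothing and are ignored, so $s_i\ne g_i$.

An *action* lifts one object and puts it down without collision, either on the table or in an external buffer. As in [1], sufficiently many buffers are available.

**Problem 1 (TORO).** Find a sequence of actions that brings every $o_i$ from $s_i$ to $g_i$.

### B. Optimization Criteria

The objective is the number of actions, which is the primary objective in [1]. Its minimum is denoted OPT, and $n\le\mathrm{OPT}\le2n$.

**Remark 1.** The full cost in [1] charges $c_g+c_r$ per action and $c_m$ per unit of travel. Suppose the workspace, including the buffers and rest positions, has diameter at most $\delta(c_g+c_r)/c_m$. Then a plan with $x\ge1$ actions costs between $x(c_g+c_r)$ and $(1+3\delta)x(c_g+c_r)$. The algorithmic ratio below therefore carries over to the full cost with a factor $1+3\delta$. The hardness results carry over after the instances are scaled down.

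### C. Object Geometry

The *aspect ratio* of a footprint is its squared diameter divided by its area. For a $1\times\alpha$ rectangle it equals $\alpha+1/\alpha$.

The *overlap graph* $H$ has the $2n$ poses as vertices, with an edge between every overlapping start and goal. It is easily computed for polygons and discs, and it is the only geometric input of the algorithm. An instance has *density at most* $d$, for an integer $d\ge1$, if every set of $k$ poses spans at most $dk$ edges of $H$.

**Lemma III.1.** *If all footprints have aspect ratio at most $\alpha$, and they are all convex or all congruent, then the density is at most $\lfloor4\pi\alpha\rfloor\le13\alpha$.*

*Proof.* In any set of poses choose one, $P$, of least diameter, and scale this diameter to 1. The neighbors of $P$ in the set are all starts or all goals, so they do not overlap one another. Shrink each neighbor to diameter 1 about a point that it shares with $P$. A convex neighbor stays inside itself, and a congruent neighbor is unchanged.

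The resulting sets have area at least $1/\alpha$ and lie in a common disc of radius 2. So $P$ has at most $4\pi\alpha$ neighbors in the set. Remove $P$ and use induction. ∎

## IV. Hardness of Approximating TORO

### A. The Dependency Graph and Acyclic Subgraphs

The dependency graph $G_{dep}$ has an arc $(o_i,o_j)$, for $i\ne j$, whenever $g_i$ overlaps $s_j$. The next lemma is the correspondence of [1], in the form needed here.

**Lemma IV.1.** *If $k^*$ is the minimum size of an FVS of $G_{dep}$, then $\mathrm{OPT}=n+k^*$. Any FVS $F$ yields a plan with $n+|F|$ actions in polynomial time.*

*Proof.* Consider the objects that a plan moves exactly once. If $(o_i,o_j)$ is an arc between two of them, then $o_j$ moves first. These objects therefore induce an acyclic subgraph, and every other object moves at least twice.

Conversely, move $F$ to buffers, move the remaining objects to their goals in reverse topological order, and then empty the buffers. ∎

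For a digraph $D$, let $\mathrm{val}(D)$ be the largest fraction of its arcs, by weight, that point forward in a linear order of its vertices. Together, [6] and [7] give the following statement.

> For every $\gamma>0$, it is NP-hard to distinguish weighted digraphs with $\mathrm{val}(D)\ge1-\gamma$ from those with $\mathrm{val}(D)\le1/2+\gamma$.

Call $D$ *balanced* if it is an unweighted loopless multidigraph in which every vertex $v$ has equal in-degree and out-degree $\deg v\ge1$.

**Lemma IV.2.** *The statement above holds for balanced digraphs.*

*Proof.* Start with a much smaller parameter $\gamma'$. Scale the total weight to the number of arcs divided by $\gamma'$, round the weights down, and replace them by parallel arcs. This changes the value by $O(\gamma')$. Loops never point forward. So either they form an $O(\gamma')$ fraction of the arcs and can be deleted, or the answer is already known.

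Let $m$ be the number of remaining arcs. Let $X$ be the set of vertices whose out-degree exceeds their in-degree, and let $b$ be their total excess. Put $X$ first, and order each of $X$ and its complement by the better of an arbitrary order and its reverse. At least $(m+b)/2$ arcs then point forward. So either the answer is known or $b=O(\gamma'm)$.

In the latter case, add $b$ arcs from vertices with excess in-degree to $X$, so that all degrees balance, and delete isolated vertices. The value again changes by $O(\gamma')$. ∎

### B. NP-Hardness of Every Ratio below 3/2

The length of the rectangles in the first reduction depends on the degree of $D$. The following lemma makes this degree constant.

**Lemma IV.3.** *For every integer $L\ge1$ there is a $\Delta$ with the following property. Every balanced $D$ can be transformed deterministically in polynomial time into a balanced $D'$ with all degrees equal to $\Delta$ and*
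$$\mathrm{val}(D)\le\mathrm{val}(D')\le\mathrm{val}(D)+4/L.$$

*Proof.* See Appendix A. ∎

**Theorem IV.1.** *For every $\varepsilon>0$ there is an integer $\alpha$ such that, for TORO with $n$ congruent axis-parallel $1\times\alpha$ rectangles, it is NP-hard to distinguish*
$$\mathrm{OPT}\le(1+\varepsilon)n\qquad\text{from}\qquad\mathrm{OPT}\ge(3/2-\varepsilon)n.$$

*Proof.* Apply Lemma IV.2 with $\gamma=\varepsilon/2$, and then Lemma IV.3 with $L\ge8/\varepsilon$. Put $\alpha=2\Delta$.

Give each vertex of $D'$ its own $\alpha\times\alpha$ square on the table. Inside the square, reserve $\Delta$ disjoint horizontal slots and $\Delta$ disjoint vertical slots, each of size $1\times\alpha$. Every horizontal slot crosses every vertical slot of the same square.

Each arc $e=(u,v)$ becomes an object $o_e$. It starts in its own horizontal slot of $v$, and its goal is its own vertical slot of $u$. Then $(o_e,o_f)$ is a dependency exactly when the tail of $e$ is the head of $f$. So a set of objects is acyclic in $G_{dep}$ exactly when the corresponding arcs form an acyclic subgraph of $D'$.

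By Lemma IV.1, $\mathrm{OPT}=(2-\mathrm{val}(D'))\,n$, and the theorem follows. ∎

### C. Dependence on the Aspect Ratio

A single square holds only $O(\alpha)$ objects, and a planner can exploit fluctuations of relative size $1/\sqrt\alpha$ among them [8]. The next reduction spreads each vertex over two-dimensional patches of interlocking rectangles. A planner may still process different parts of a patch at different times. However, what it loses along the boundaries between these parts offsets all but $O(1/\alpha)$ of its gain.

**Theorem IV.2.** *There is an absolute constant $C$ such that, for every sufficiently large integer $\alpha$, there is a randomized polynomial-time reduction from 3SAT to TORO with congruent axis-parallel $1\times\alpha$ rectangles that has the following property. With probability at least $2/3$, a satisfiable formula gives $\mathrm{OPT}\le(1+C/\alpha)n$, and an unsatisfiable formula gives $\mathrm{OPT}\ge(3/2-C/\alpha)n$.*

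The construction is described first. Let $a=2^K$ be the largest power of two not exceeding $\alpha/120$. Let $D=(V,E)$ be given by Lemma IV.2 with $\gamma=1/a$, and put $m=|E|$.

**Sites.** Give each vertex $v$ a collection of $t\deg v$ *patches*, where $t$ is specified in Lemma IV.4. A patch is an $a\times a$ grid of *sites*. Let $\Omega_v$ be the set of sites of $v$, let $\Omega=\bigcup_v\Omega_v$, and put $N=|\Omega|=tma^2$.

Define a distribution $\mu$ on pairs of sites as follows. Choose a uniform arc $(u,v)$ of $D$, and then choose $p\in\Omega_v$ and $q\in\Omega_u$ independently and uniformly. Since $D$ is balanced, both $p$ and $q$ are uniform on $\Omega$.

**Objects.** Draw $M=aN$ independent pairs $(p,q)$ from $\mu$. Discard a pair if at least $2a$ other pairs have the same $p$, or at least $2a$ other pairs have the same $q$. Each of the $n$ remaining pairs becomes an object with its start at site $p$ and its goal at site $q$. Every site has at most $2a$ starts and at most $2a$ goals.

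**Poses.** Lay out each patch as a grid of square cells of side $\alpha/5$, and keep different patches far apart. Divide every row into six horizontal lanes and every column into six vertical lanes. Each lane has width $\alpha/30\ge4a$.

- The starts at site $(x,y)$ are disjoint horizontal rectangles in lane $x\bmod6$ of row $y$. They span columns $x-2,\dots,x+2$.
- The goals at site $(x,y)$ are disjoint vertical rectangles in lane $y\bmod6$ of column $x$. They span rows $y-2,\dots,y+2$.

Two sites that use the same lane are at least six cells apart, so both arrangements are feasible.

**Observation IV.1.** *A goal at site $q$ overlaps every start at a site within grid distance 2 of $q$. It overlaps no start in another patch.*

Let $\Gamma(z)$ consist of a site $z$ and its at most four grid neighbors. For $X:\Omega\to\mathbb R$, put
$$X^-(z)=\min_{z'\in\Gamma(z)}X(z'),\qquad X^+(z)=\max_{z'\in\Gamma(z)}X(z').$$
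Write $[X>Y]$ for the function of $(p,q)$ that equals 1 if $X(p)>Y(q)$ and 0 otherwise. For a function $f$ of pairs, $\mu f$ is its mean under $\mu$, and $\hat\mu f$ is its mean over all $M$ sampled pairs.

**Lemma IV.4.** *There are an absolute constant $C_0$ and a choice $t=O(a\log(am))$ such that, with probability at least $9/10$, every $\tau:\Omega\to\{0,\dots,M\}$ satisfies*
$$\hat\mu[\tau^->\tau^+]\le\mu[\tau>\tau]+C_0/a .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem IV.2.* For a given pair, the number of other pairs with the same $p$ is binomial, with mean and variance at most $a$. The same holds for $q$. By Chebyshev's inequality, the pair is discarded with probability at most $2/a$. By Markov's inequality,
$$n\ge(1-20/a)M\tag{1}$$
with probability at least $9/10$.

Suppose that $\mathrm{val}(D)\ge1-1/a$, and fix an optimal order of $V$. With probability at least $9/10$, at most $10M/a$ pairs come from backward arcs. The other objects form an acyclic set. Indeed, along a dependency $(o_i,o_j)$ between them, the vertex containing $s_j$ also contains $g_i$, so it strictly precedes the vertex containing $s_i$. By (1), $\mathrm{OPT}\le(1+O(1/a))n$.

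Suppose instead that $\mathrm{val}(D)\le1/2+1/a$, and let $S$ be any acyclic set of objects. Give the objects of $S$ distinct times in $\{1,\dots,M\}$, so that $o_j$ is earlier than $o_i$ for every dependency $(o_i,o_j)$ in $S$. Let $\tau(z)$ be the latest time of an object of $S$ that starts in $\Gamma(z)$, or 0 if there is none.

Consider an object of $S$ with sites $(p,q)$ and time $T$. Every $z\in\Gamma(p)$ has $p\in\Gamma(z)$, so $\tau^-(p)\ge T$. Every object that contributes to $\tau^+(q)$ starts within distance 2 of $q$. It is a different object because $D$ is loopless, and it is earlier by Observation IV.1. Hence $\tau^+(q)<T$. It follows that
$$|S|\le M\,\hat\mu[\tau^->\tau^+].$$

Moreover, $\mu[\tau>\tau]\le\mathrm{val}(D)$. To see this, choose one uniform site for each vertex independently, and order the vertices by the value of $\tau$ at their sites. The expected fraction of forward arcs is at least $\mu[\tau>\tau]$.

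On the event of Lemma IV.4, every acyclic set therefore has size at most $(1/2+O(1/a))M$. Lemma IV.1 and (1) give $\mathrm{OPT}\ge(3/2-O(1/a))n$.

In both cases the conclusion holds with probability at least $4/5$. Since $a>\alpha/240$, the theorem follows. ∎

## V. Algorithmic Solution for TORO

The algorithm divides the poses into small clusters and assigns each cluster a level, which represents the time at which it is processed. Objects whose goals are processed before their starts cannot lie on a cycle of retained objects. Ties are resolved by exhaustive search.

### A. Clustering the Poses

The overlap graph is a string graph, that is, an intersection graph of curves in the plane. To see this, choose a point in each overlap, and draw a curve in the interior of each footprint through its chosen points.

Matoušek [14] proved that a string graph with $k$ vertices and $m\ge2$ edges has a set of $O(\sqrt m\log m)$ vertices whose removal leaves components with at most $2k/3$ vertices. Lee [15] sharpened this bound, but only the weaker bound $O(m^{2/3})$ is needed here.

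**Lemma V.1.** *For an instance of density at most $d$, one can find in time $2^{\mathrm{poly}(d)}n^{O(1)}$ a set $Z$ of at most $n/(200d)$ poses such that every component of $H-Z$ has at most $r=\mathrm{poly}(d)$ poses.*

*Proof.* Put $\eta=1/(800d)$ and $\Delta=2d/\eta$. Place all poses of degree greater than $\Delta$ in $Z$, and delete them. Since $H$ has at most $2dn$ edges, there are at most $2\eta n$ such poses.

Let $H'$ be any induced subgraph of the remaining graph, with $k\ge1$ vertices. The claim is that $H'$ contains a nonempty connected set $X$ with $|X|\le r$ and at most $\eta|X|$ outside neighbors.

Apply the separator theorem recursively to all components of $H'$ with more than $r$ vertices. Splitting a component of size $k'$ removes $O(d^{2/3}k'^{-1/3})$ vertices per vertex of that component. Component sizes decrease geometrically, so the removed set $Y$ has size $O(kd^{2/3}r^{-1/3})$. For a suitable $r=O(d^{11})$, this is at most $\eta k/(2\Delta)$.

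The components of $H'-Y$ contain at least $k/2$ vertices in total. The sizes of their outside neighborhoods sum to at most $\Delta|Y|\le\eta k/2$. So one of these components is the required $X$.

There are at most $k\Delta^{2r}$ connected sets of size at most $r$, since each is traversed by a walk of length less than $2r$. Hence such an $X$ can be found by enumeration. Add its outside neighbors to $Z$, delete them together with $X$, and repeat. These steps add at most $2\eta n$ poses to $Z$, so $|Z|\le4\eta n=n/(200d)$. ∎

Call the components of $H-Z$ *clusters*. An object is *lost* if one of its poses is in $Z$. Otherwise it is *internal* if its two poses lie in one cluster, and *external* if they lie in different clusters. A *group* consists of all objects that are not lost and have the same unordered pair of start and goal clusters. A group has at most $r$ objects.

### B. Assigning Levels

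Suppose each cluster has an integer level. An object that is not lost is *rising*, *flat* or *falling* according to whether the level of its goal is greater than, equal to or less than the level of its start.

**Observation V.1.** *A cycle of $G_{dep}$ with no lost or rising object consists of flat objects.*

Indeed, for an arc $(o_i,o_j)$ of such a cycle, $g_i$ and $s_j$ lie in one cluster. So the level of the start never increases along the cycle, and it strictly decreases after a falling object.

Call an arc a *conflict* if it joins two flat external objects in different groups.

**Algorithm 1: ToroLevels**

1. Compute the clusters by Lemma V.1.
2. Find a minimum FVS of the subgraph induced by each group, by exhaustive search. Let $F_0$ be the union of these sets and the lost objects.
3. Give the clusters distinct levels, and reverse their order if more external objects rise than fall. Let $F_1$ consist of $F_0$ and the rising objects.
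4. Give the clusters new levels in $\{1,\dots,8d\}$, such that the number of rising objects plus the number of conflicts is at most its expectation under independent uniform levels. Let $F_2$ consist of $F_0$, the internal objects, the rising objects, and the tails of the conflicts.
5. Return the plan of Lemma IV.1 for the smaller of $F_1$ and $F_2$.

**Theorem V.1.** *On instances of density at most $d$, Algorithm 1 runs in deterministic time $2^{\mathrm{poly}(d)}n^{O(1)}$ and returns a plan with at most*
$$\mathrm{OPT}+\Big(\frac12-\frac1{100d}\Big)n\ \le\ \Big(\frac32-\frac1{100d}\Big)\mathrm{OPT}$$
*actions.*

*Proof.* Line 2 takes time $2^r n^{O(1)}$. In Line 4, each counted event depends on at most three levels, so the method of conditional expectations finds suitable levels in polynomial time.

Both sets are feedback vertex sets. By Observation V.1, a cycle avoiding $F_1$ consists of internal objects, and therefore lies in one group. A cycle avoiding $F_2$ consists of flat external objects and uses no conflict, so it also lies in one group. But $F_0$ meets every cycle within a group.

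Let $n_0,n_1,n_2$ count the lost, internal and external objects. The groups are disjoint, and a minimum FVS of $G_{dep}$ restricts to an FVS of each group. So $|F_0|\le k^*+n_0$, and
$$|F_1|\le k^*+n_0+\frac{n_2}2=k^*+\frac n2+\frac{n_0}2-\frac{n_1}2.\tag{2}$$

Put $L=8d$. Under independent uniform levels, an external object rises with probability $(1-1/L)/2$. An arc between external objects in different groups involves exactly three distinct clusters, so it is a conflict with probability $1/L^2$. There are at most $2dn$ arcs. Therefore
$$
\begin{aligned}
|F_2|&\le k^*+n_0+n_1+\Big(\frac12-\frac1{16d}\Big)n_2+\frac n{32d}\\
&\le k^*+\frac n2-\frac n{32d}+\frac9{16}(n_0+n_1).
\end{aligned}\tag{3}
$$

Average (2) and (3) with weights $9/17$ and $8/17$. The terms in $n_1$ cancel. Since $n_0\le|Z|\le n/(200d)$,
$$\min(|F_1|,|F_2|)\le k^*+\frac n2-\frac n{68d}+\frac9{17}n_0\le k^*+\frac n2-\frac n{100d}.$$
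Lemma IV.1 and $\mathrm{OPT}\ge n$ complete the proof. ∎

### C. The Approximation Threshold

For $\alpha\ge2$, let $\rho(\alpha)$ be the infimum of the ratios achievable in polynomial time for convex footprints of aspect ratio at most $\alpha$.

**Corollary V.1.** *There is an absolute constant $C'$ such that, unless NP = RP,*
$$\frac32-\frac{C'}\alpha\ \le\ \rho(\alpha)\ \le\ \frac32-\frac1{1300\alpha}.$$
*Under the weaker assumption P ≠ NP, $\rho(\alpha)$ tends to $3/2$ as $\alpha\to\infty$. Both statements also hold for congruent footprints that need not be convex.*

*Proof.* The upper bound is unconditional, by Lemma III.1 and Theorem V.1.

For the lower bound, apply Theorem IV.2 with rectangles of length $\lfloor\alpha\rfloor-1$. A better ratio would put 3SAT in BPP, which implies NP = RP. Small values of $\alpha$ are covered by enlarging $C'$. The limit follows from Theorem IV.1. ∎

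**Remark 2.** Theorem V.1 uses no geometric assumption beyond connected footprints and the density bound. It gives a ratio below $3/2$ for every fixed finite catalog of shapes. It also does so for discs of arbitrary radii, improving the ratio $9/5$ that follows from [2].

## VI. Conclusion

For convex or congruent objects of aspect ratio at most $\alpha$, the NP-hardness of TORO sharpens to an approximation threshold of $3/2-\Theta(1/\alpha)$ for the number of actions, assuming NP ≠ RP. Congruent rectangles are already the hardest case, up to the constant in the second-order term.

Several questions remain open. The running time of Algorithm 1 grows too quickly with $\alpha$ for practical use. When the density is unrestricted, the results here place the threshold only between $3/2$ and $2$. The exact threshold for a particular shape, such as the unit disc, is also not determined.

## Appendix A: Proof of Lemma IV.3

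Replace each vertex $v$ by a *cloud* $C_v$ of $\deg v$ vertices. Assign each arc $e=(u,v)$ a vertex $e^-\in C_u$ and a vertex $e^+\in C_v$, so that both $e\mapsto e^-$ and $e\mapsto e^+$ are bijections onto the union of the clouds.

Put $\lambda=1/(4L^2)$. On every cloud, place a $b$-regular undirected multigraph whose normalized adjacency matrix $W$ has all nontrivial eigenvalues at most $\lambda$ in absolute value. Such multigraphs, with loops allowed, can be built in polynomial time on any number of vertices, with $b$ depending only on $\lambda$ (see [16]).

For each arc $e$ of $D$, give $D'$ the $b^2$ arcs from the neighbors of $e^-$ to the neighbors of $e^+$, counted with multiplicity. Then $D'$ is balanced with degree $\Delta=b^2$. Ordering whole clouds shows that $\mathrm{val}(D')\ge\mathrm{val}(D)$.

For the upper bound, fix an order of the vertices of $D'$. For $x\in C_v$ and $I\subseteq C_v$, put
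$$\mathrm{dev}_I(x)=\big|(W\mathbf 1_I)(x)-|I|/|C_v|\big|.$$
The eigenvalue bound implies that the mean of $\mathrm{dev}_I$ over the cloud is at most $\lambda$. Let $\delta(x)$ be the maximum of $\mathrm{dev}_I(x)$ over the initial segments $I$ of the cloud.

For each attained value of $\lfloor L|I|/|C_v|\rfloor$, select the smallest and the largest initial segment with that value. At most $4L$ segments are selected. Every initial segment lies between two selected ones whose relative sizes differ by at most $1/L$. Hence $\delta(x)$ is at most $1/L$ plus the sum of the selected deviations. The mean of $\delta$ over the cloud is thus at most $1/L+4L\lambda=2/L$.

Consider a random arc of $D'$ generated by $e=(u,v)$. Replacing its tail by a uniform vertex of $C_u$ changes its probability of pointing forward by at most $\delta(e^-)$. Then replacing its head by a uniform vertex of $C_v$ changes that probability by at most $\delta(e^+)$. On average over $e$, the total change is at most $4/L$.

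After both replacements, the mean probability equals the expected forward fraction of $D$ when each vertex is represented by an independent uniform member of its cloud. This is at most $\mathrm{val}(D)$. ∎

## Appendix B: Proof of Lemma IV.4

All implicit constants are absolute. Steps 1–3 concern a fixed $\tau$ and do not involve the sample. Step 4 defines one event on the sample that works for all $\tau$.

### Step 1: The cost of varying τ

Put
$$\kappa=\mu[\tau>\tau]-\mu[\tau^->\tau^+]\ge0.$$
With $(p,q)\sim\mu$, define for $z\in\Omega_v$
$$A(z)=\Pr\{\tau(q)<\tau(z)\mid p\in\Omega_v\},\qquad B(z)=\Pr\{\tau(p)>\tau(z)\mid q\in\Omega_v\}.$$

On each $\Omega_v$, $A$ is a nondecreasing function of $\tau$, and $B$ is a nonincreasing function of $\tau$. So the mean of $A-A^-$ over $\Omega$ equals $\mu[\tau>\tau]-\mu[\tau^->\tau]$, which is at most $\kappa$. Likewise, the mean of $B-B^-$ equals $\mu[\tau>\tau]-\mu[\tau>\tau^+]$, which is at most $\kappa$.

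For $\varphi:\Omega\to\mathbb R$, let $\|\nabla\varphi\|$ be the sum of $|\varphi(z)-\varphi(z')|$ over all grid edges $zz'$, divided by $N$. Charging every edge to its endpoint of larger value gives
$$\|\nabla A\|\le4\kappa,\qquad\|\nabla B\|\le4\kappa.\tag{4}$$

### Step 2: Rounding

For $z\in\Omega_v$, put $I(z)=\lfloor aA(z)\rfloor$. Let $\xi(z)$ be the largest value of $\tau$ at a site of $\Omega_v$ with the same value of $I$. Then $\xi\ge\tau$. The values of $A$ at two such sites differ by at most $1/a$, so
$$\mu[\xi>\tau]\le\mu[\tau>\tau]+1/a.$$

Next put $B'(z)=\Pr\{\xi(p)>\tau(z)\mid q\in\Omega_v\}$. Then $B'\ge B$, and the mean of $B'-B$ is at most $1/a$. Put $J(z)=\lfloor aB'(z)\rfloor$, and let $\zeta(z)$ be the smallest value of $\tau$ at a site of $\Omega_v$ with the same value of $J$. As before, $\zeta\le\tau$ and $\mu[\xi>\zeta]\le\mu[\xi>\tau]+1/a$.

Consequently $f_0=[\xi>\zeta]$ satisfies
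$$f_0\ge[\tau>\tau],\qquad\mu f_0\le\mu[\tau>\tau]+2/a.\tag{5}$$

Let $f_{-1}=[\xi^->\zeta^+]$, so that $[\tau^->\tau^+]\le f_{-1}\le f_0$. If the first two of these functions differ at $(p,q)$, then $f_0$ and $[\tau>\tau]$ differ at some $(p',q')\in\Gamma(p)\times\Gamma(q)$. The two pairs have the same probability under $\mu$, and each $(p',q')$ serves at most 25 pairs. By (5),
$$\mu f_{-1}\le\mu[\tau>\tau]-\kappa+50/a,\qquad\mu|f_{-1}-f_0|\le\kappa+2/a.\tag{6}$$

### Step 3: Coarsening

Number the coordinates within each patch from $0$ to $a-1$. Choose independent uniform offsets $\omega,\omega'\in\{0,\dots,a-1\}^2$. In the rest of the proof, $\mathbb E$ averages over these offsets.

For $0\le k\le K$, let $\pi_k(z)$ be the site in the same patch obtained by replacing the lowest $k$ bits of both coordinates of $z$ by those of $\omega$. Define $\pi'_k$ in the same way from $\omega'$. Both maps are constant on the aligned $2^k\times2^k$ blocks, which are called *$k$-blocks*. Put
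$$I_k=I\circ\pi_k,\qquad J_k=J\circ\pi'_k,\qquad f_k=[\,\xi\circ\pi_k>\zeta\circ\pi'_k\,].$$

If $z$ is uniform in a patch and $\omega$ is random, then $\pi_k(z)$ is uniform in that patch. For $k<K$, $\pi_{k+1}(z)$ is obtained from it by resampling the bit of value $2^k$ in each coordinate.

Resample one coordinate at a time. Each resampling starts from a uniform site and, with probability $1/2$, follows a straight path of length $2^k$. A given grid edge lies on this path for at most $2^{k+1}$ starting sites. So, for $z$ uniform on $\Omega$, the expectation of $|\varphi(\pi_kz)-\varphi(\pi_{k+1}z)|$ is at most $2^k\|\nabla\varphi\|$. The same holds for $\pi'$.

Let $(p,q)\sim\mu$, and write $p_k=\pi_k(p)$ and $q_k=\pi'_k(q)$. Given the sampled arc, the sequences $(p_k)$ and $(q_k)$ are independent. The law of the first depends only on the head of the arc, and the law of the second only on its tail. In particular, every pair $(p_k,q_l)$ has law $\mu$.

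In the comparison $\tau(p_k)>\tau(q_k)$, replacing $p_k$ by $p_{k+1}$ changes the outcome with probability equal to the expectation of $|A(p_k)-A(p_{k+1})|$. Then replacing $q_k$ by $q_{k+1}$ changes it with probability equal to the expectation of $|B(q_k)-B(q_{k+1})|$. Using (4), and using (5) at both ends, gives
$$\mathbb E\,\mu|f_k-f_{k+1}|\le8\cdot2^k\kappa+4/a.\tag{7}$$

Let $\delta_k$ be the mean of $|I_k-I_{k+1}|+|J_k-J_{k+1}|$ over $\Omega$. The two floors contribute at most 2 in total. Replacing $B'$ by $B$ contributes at most 2 more in expectation. Hence (4) also gives
$$\mathbb E\,\delta_k\le8a\,2^k\kappa+4.\tag{8}$$

Define
$$h_k=f_k-f_{k+1}\quad(-1\le k<K),\qquad h_K=f_K.$$
These $K+2$ functions take values in $[-1,1]$ and sum to $f_{-1}$. By (7) and $2^K=a$,
$$\mathbb E\,\mu|h_k|\le2^k(8\kappa+4/a)\qquad(0\le k\le K).\tag{9}$$
By (6), $h_{-1}$ satisfies the bound for $k=0$.

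### Step 4: A weighted union bound

The value $\xi(z)$ depends only on the vertex of $z$ and on $I(z)\in\{0,\dots,a\}$. The same is true of $\zeta$ and $J$. A *table* lists all these values, with unused entries filled arbitrarily. There are at most $(M+1)^{2|V|(a+1)}$ tables.

A *record of level $k$* is a table together with any functions $I_l,J_l:\Omega\to\{0,\dots,a\}$, for $k\le l\le K$, that are constant on $l$-blocks. Through the definitions above, it determines $h_k$ and the numbers $\delta_l$ for $k\le l<K$. A record of level 0 also determines $h_{-1}$.

Fix the constants
$$\theta=1/64,\qquad\beta=1/7040,$$
and put $\theta_k=\theta3^{-k}$ and $\beta_l=\beta2^{-l}$. Define the *length* of a record of level $k$ to be $\ell_k=\sum_{l=k}^Kw_l$, where
$$w_l=\frac N{4^l}\Big(\beta_l\delta_l+2\ln\frac3{\beta_l}\Big)\quad(l<K),\qquad w_K=\frac N{4^K}\big(2\ln(a+1)+1\big).$$

There are $N/4^l$ blocks of level $l$, and $\sum_{x\in\mathbb Z}e^{-\beta_l|x|}\le3/\beta_l$. So, for fixed $I_{l+1},J_{l+1}$, the sum of $e^{-w_l}$ over all $I_l,J_l$ is at most 1. The sum of $e^{-w_K}$ over all $I_K,J_K$ is $e^{-N/a^2}=e^{-tm}$. Thus
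$$\sum_{\text{records of level }k}e^{-\ell_k}\ \le\ (M+1)^{2|V|(a+1)}e^{-tm}\ \le\ \frac1{10(K+2)}.\tag{10}$$
The last inequality holds for some $t=O(a\log(am))$, because $|V|\le m$ and $M=tma^3$.

Let $h$ be a fixed function with values in $[-1,1]$, let $0<\vartheta\le1$, and let $\ell>0$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mu e^{\vartheta h}\le\exp(\vartheta\mu h+\vartheta^2\mu|h|)$. By independence of the sample and Markov's inequality,
$$\Pr\Big\{\hat\mu h-\mu h>\vartheta\,\mu|h|+\frac{\ell}{\vartheta M}\Big\}\le e^{-\ell}.$$

Set $\ell_{-1}=\ell_0$ and $\theta_{-1}=\theta_0$. By (10), with probability at least $9/10$, the inequality
$$\hat\mu h_k-\mu h_k\le\theta_k\,\mu|h_k|+\frac{\ell_k}{\theta_kM}\tag{11}$$
holds simultaneously for all $-1\le k\le K$ and all records of the corresponding level.

### Step 5: Summation

Assume that this event holds, and fix any $\tau$. Every choice of offsets gives records to which (11) applies.

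By (8), $\mathbb E\,w_l\le N4^{-l}\big(8\beta a\kappa+O(l+1)\big)$ for $l<K$. This bound also holds for $l=K$, since $\ln(a+1)=O(K)$. Summing over $l\ge k$ gives
$$\mathbb E\,\ell_k\le N4^{-k}\big(11\beta a\kappa+O(k+1)\big).$$
By (9) and $M=aN$, the expectation of the right side of (11), for $k\ge0$, is at most
$$\theta\Big(\frac23\Big)^k\Big(8\kappa+\frac4a\Big)+\frac1\theta\Big(\frac34\Big)^k\Big(11\beta\kappa+\frac{O(k+1)}a\Big).$$
The term $k=-1$ obeys the bound for $k=0$.

Now sum (11) over $k$. The left sides add up to $\hat\mu f_{-1}-\mu f_{-1}$, which does not depend on the offsets. Averaging over the offsets therefore gives
$$\hat\mu f_{-1}-\mu f_{-1}\le\Big(32\theta+\frac{55\beta}\theta\Big)\kappa+O(1/a)=\kappa+O(1/a).$$
The term $\kappa$ cancels against the loss in (6), and so
$$\hat\mu[\tau^->\tau^+]\le\hat\mu f_{-1}\le\mu[\tau>\tau]+O(1/a).\qquad∎$$
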